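\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of inadmissibility for exponential location parameters under order restrictions and Linex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bajpai, Patra and Kayal (2025) gave general conditions under which truncation improves an estimator of the location of one of $k$ exponential populations, when the loss is Linex and either the scales or the locations are ordered. We prove the theorem for ordered scales from the tangent line inequality and one rescaling of an integral. No conditional distribution is needed, no risk is minimized, and nothing is optimized over the parameter space. A translation in place of the rescaling gives the theorem for ordered locations with known scales, and the two theorems with unknown scales hold sample by sample. One exponent in the original statement needs correction. The printed lower truncation point for the first population is invalid, as we show by a counterexample. We prove the corrected theorem together with all the remaining parts of the printed one.
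\end{abstract}

\section{Introduction}

In a two-parameter exponential model for lifetimes, the location is the period during which no failure can occur, and the scale is the mean life beyond that period. When several populations are compared, the experiment often suggests an order among these parameters. For example:
\begin{enumerate}
\item[(i)] lowering the stress on a component should not shorten its mean residual life;
\item[(ii)] thickening a protective coating should not shorten the failure-free period.
\end{enumerate}
Estimators that ignore such an order can often be improved by truncation.

The method goes back to Stein (1964), and Brewster and Zidek (1974) developed it into an analysis of the conditional risk on each orbit of a group. Vijayasree, Misra and Singh (1995) applied it to $k$ exponential populations under squared error. Garg and Misra (2021) formulated it for bivariate location and scale families under general losses. Kayal and Patra (2023) used it for ordered exponential scales under Linex loss. Patra, Petropoulos, Bajpai and Garg (2024) estimated the locations of two populations with ordered scales under bowl-shaped losses, by combining the conditional analysis with a likelihood ratio comparison and a change of variable. Bajpai, Patra and Kayal (2025), cited below as BPK, treated the locations of $k$ populations under Linex loss.

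These proofs share a plan. One conditions on a maximal invariant, finds the conditional law, determines the minimizer of the conditional risk, and bounds that minimizer over the restricted parameter space. We show that the theorems of BPK can be checked directly instead.

Independent samples of sizes $n_1,\dots,n_k\ge2$ are drawn from $k\ge2$ populations with densities
\[
\sigma_j^{-1}e^{-(x-\mu_j)/\sigma_j},\qquad x>\mu_j,\quad j=1,\dots,k.
\]
Fix an index $i$ and a parameter value. The loss in estimating $\mu_i$ by $d$ is the Linex loss (Varian, 1975; Zellner, 1986)
\begin{equation}\label{loss}
\ell(d)=e^{p(d-\mu_i)/\sigma_i}-p\,\frac{d-\mu_i}{\sigma_i}-1,\qquad p\neq0,
\end{equation}
and the risk of $\delta$ is $R(\delta)=E\ell(\delta)\in[0,\infty]$. The \emph{truncation} of $\delta$ to $[A,B]$ is $\max\{A,\min\{\delta,B\}\}$, where $A=-\infty$ is allowed. It lies between $\delta$ and every point of $[A,B]$. We say that $\delta^\circ$ \emph{improves} $\delta$ if, at every parameter value satisfying the order restriction,
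\[
R(\delta^\circ)<R(\delta)\quad\text{unless $\delta^\circ=\delta$ almost surely or both risks are infinite.}
\]

This paper contributes the following.
\begin{enumerate}
\item[(i)] We give a short unconditional proof of the inadmissibility theorem for ordered scales (BPK, Theorem 2.2), for every $k$ and every estimator in their class. The same calculation yields the best affine equivariant estimator (BAEE).
\item[(ii)] With $n=\sum n_j$, we show that the exponent $1/(n+1)$ in that theorem should be $1/(n-k+1)$. The printed statement is true for $i\ge2$, and we prove it. It is false for $i=1$.
\item[(iii)] The same argument gives their three theorems for ordered locations (Theorems 3.2, 3.6 and 3.9).
\end{enumerate}
The ingredients are classical. Lemma~\ref{lem} is the usual first-order argument of convex minimization. Identities \eqref{scale} and \eqref{shift} reflect familiar cases of the independence theorem of Basu (1955), although we verify them directly. The variable $\tau$ below is what the Brewster--Zidek minimization would produce. The saving comes from writing $\tau$ in the original variables and using only one of its properties, the moment identity \eqref{key}.

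Section 2 deals with ordered scales and Section 3 with ordered locations. Section 4 covers censored samples and records, and Section 5 concludes.

\section{Estimating the locations under ordered scale parameters}

Let $X_j$ be the minimum of the $j$th sample and $T_j$ the sum of the excesses over that minimum. Put $a_j=n_j-1$ and $N=\sum a_j=n-k$. As is standard, the $2k$ statistics are independent, and
\begin{equation}\label{model}
\frac{X_j-\mu_j}{\sigma_j}\ \text{ is exponential with rate } n_j,\qquad
\frac{T_j}{\sigma_j}\sim \mathrm{Gamma}(a_j,1).
\end{equation}
In this section $\sigma_1\le\dots\le\sigma_k$ and, as in BPK, $p<n_i$. For either sign of $p$, the function
\[
\gamma_i(m)=\frac1p\left[1-\Big(\frac{n_i}{n_i-p}\Big)^{1/m}\right],\qquad m>0,
\]
is negative and strictly increasing. Put $c_{0i}=\gamma_i(a_i+1)$ and $c_i=\gamma_i(N+1)$, so that $c_{0i}<c_i<0$. The BAEE of $\mu_i$ is $X_i+c_{0i}T_i$; see Remark~\ref{best}.

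All our risk comparisons use the following observation.

\begin{lemma}\label{lem}
Let $R(\delta)<\infty$, let $\tau$ be an integrable random variable, and let $\delta^\circ$ lie between $\delta$ and $\tau$. Then $h=\delta-\delta^\circ$ is integrable. If
\begin{equation}\label{key}
E\big[h\,e^{p(\tau-\mu_i)/\sigma_i}\big]=E[h],
\end{equation}
then $R(\delta^\circ)<R(\delta)$ unless $h=0$ almost surely.
\end{lemma}

\begin{proof}
The loss grows at least linearly in both directions, so $\delta$ is integrable. Hence so is $h$, since $|h|\le|\delta-\tau|$. The loss is strictly convex, and $h(\delta^\circ-\tau)\ge0$. Therefore
\[
\ell(\delta)-\ell(\delta^\circ)\ \ge\ h\,\ell'(\delta^\circ)\ \ge\ h\,\ell'(\tau)
=\frac{p}{\sigma_i}\,h\,\big(e^{p(\tau-\mu_i)/\sigma_i}-1\big),
\]
and the first inequality is strict where $h\ne0$. The right side has mean zero by \eqref{key}.
\end{proof}

Note that $\tau$ may depend on the unknown parameters.

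\subsection{Improving an equivariant estimator}

Write $T=(T_1,\dots,T_k)$. Call a measurable function $g$ \emph{homogeneous} if $g(st)=sg(t)$ for all $s>0$. The estimators $X_i+T_i\,\phi\big((T_j/T_i)_{j\ne i}\big)$ of BPK are exactly those of the form
\begin{equation}\label{class}
\delta=X_i+g(T),\qquad g\text{ homogeneous}.
\end{equation}
Define
\[
B_i=X_i+c_i\sum_{j\le i}T_j,\qquad
A_1=X_1+c_1\sum_{j\le k}T_j,\qquad A_i=-\infty\quad(i\ge2).
\]

\begin{theorem}\label{main}
Let $\sigma_1\le\dots\le\sigma_k$ and $p<n_i$. Every estimator \eqref{class} is improved by its truncation to $[A_i,B_i]$. The same holds for any larger interval whose finite endpoints are of the form \eqref{class}.
\end{theorem}

\begin{proof}
We may assume $R(\delta)<\infty$. Take
\begin{equation}\label{tau}
\tau=X_i+c_i\sum_{j=1}^k\frac{\sigma_i}{\sigma_j}\,T_j .
\end{equation}
The weights $\sigma_i/\sigma_j$ are at least $1$ for $j\le i$, and all of them are at most $1$ if $i=1$. As $c_i<0$, this gives $A_i\le\tau\le B_i$. So the truncation $\delta^\circ$ lies between $\delta$ and $\tau$. Also $\delta-\delta^\circ=h(T)$ with $h$ homogeneous.

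Put $\lambda=1-pc_i>0$. The density of $T$ is $K\prod_j t_j^{a_j-1}e^{-t_j/\sigma_j}$ for a constant $K$. The substitution $t\mapsto t/\lambda$ gives
\begin{equation}\label{scale}
E\big[h(T)\,e^{pc_i\sum_j T_j/\sigma_j}\big]
=K\int_{(0,\infty)^k} h(t)\prod_j t_j^{a_j-1}e^{-\lambda t_j/\sigma_j}\,dt
=\lambda^{-(N+1)}E[h(T)].
\end{equation}
The same formula for $|h|$ shows that the integral converges absolutely. Finally, $X_i$ is independent of $T$, and
\[
E\,e^{p(X_i-\mu_i)/\sigma_i}=\frac{n_i}{n_i-p}=\lambda^{N+1}.
\]
The product of the last two displays is \eqref{key}, so Lemma~\ref{lem} applies.
\end{proof}

\begin{remark}\label{best}
The proof also allows $\delta^\circ=\tau$, and $R(\tau)<\infty$ because $Ee^{p(\tau-\mu_i)/\sigma_i}=\lambda$. So at each parameter value, $\tau$ is the almost surely unique minimizer of the risk in the class \eqref{class}. If only the $i$th sample is used, then $\tau=X_i+c_{0i}T_i$. This is free of the parameters, and is therefore the BAEE. Likewise $X_i+c_i\sum_jT_j$ is the BAEE when the scales are known to be equal.
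\end{remark}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}, the following estimators have everywhere strictly smaller risk than the BAEE:
\begin{itemize}
\item[(i)] $X_1+\max\{c_{01}T_1,\ c_1(T_1+\dots+T_k)\}$ for $\mu_1$;
\item[(ii)] $X_i+\min\{c_{0i}T_i,\ c_i(T_1+\dots+T_i)\}$ for $\mu_i$, $i\ge2$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $c_{0i}<c_i<0$, these are the truncations of the BAEE. The first differs from it when $(T_2+\dots+T_k)/T_1$ is small, and the second when $T_1/T_i$ is large. Both events have positive probability.
\end{proof}

\subsection{A risk comparison with the printed estimators}

Theorem 2.2 of BPK is printed with $\tilde c_i=\gamma_i(n+1)$ in place of $c_i$. The reason is that their conditional gamma law is given the shape $n$ rather than $n-k$. The shape $n-k$ appears in Kayal and Patra (2023, Section 3.1), and for $k=2$ our constant agrees with Patra et al.\ (2024, Example 2.4).

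Let $\tilde A_i,\tilde B_i$ be the printed endpoints. Since $\tilde c_i>c_i$, we have $\tilde B_i>B_i$. The last sentence of Theorem~\ref{main} therefore proves the printed theorem for every $i\ge2$, and the printed upper truncation for $i=1$.

The printed lower truncation for $i=1$ fails, for all sample sizes and all nonzero $p<n_1$. Take $\delta=A_1$. As $A_1<\tilde A_1$, the printed rule always replaces $\delta$ by $\tilde A_1$. But when $\sigma_1=\dots=\sigma_k$ we have $A_1=\tau$, and Remark~\ref{best} gives $R(\tilde A_1)>R(A_1)$.

The printed rule can also do worse than the BAEE. Take $k=2$, $n_1=n_2=2$, $\mu_1=0$ and $\sigma_1=\sigma_2=1$. Then $S=T_1+T_2\sim\mathrm{Gamma}(2,1)$ is independent of the uniform variable $V=T_1/S$. As $p\to0$ we have $\gamma_1(m)\to-1/(2m)$, so each estimator in the table below tends to $X_1-DS$, where $D=\min\{V/4,b\}$. By dominated convergence, using $e^x-x-1\le x^2e^{|x|}/2$,
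\[
\frac{2R}{p^2}\ \longrightarrow\ E(X_1-DS)^2=\tfrac12-2E[D]+6E[D^2]=\tfrac12-2b+10b^2-16b^3 .
\]
\begin{center}
\begin{tabular}{lcc}
\hline
Estimator of $\mu_1$ & $b$ & $\lim 2R/p^2$\\
\hline
BAEE & $1/4$ & $3/8=0.375$\\
BPK, Corollary 2.3(i), as printed & $1/10$ & $48/125=0.384$\\
Corollary~\ref{cor}(i) above & $1/6$ & $10/27\approx0.370$\\
\hline
\end{tabular}
\end{center}
Thus, for these sample sizes and all small $|p|$, the printed estimator does not dominate the BAEE.

\section{Estimating ordered locations}

We now assume $\mu_1\le\dots\le\mu_k$ and impose no order on the scales. Write
\[
M_i=\min\{X_i,\dots,X_k\}
\]
for the restricted maximum likelihood estimator of $\mu_i$.

\subsection{Improvement when the scales are known}

Let $Y=(X_j-X_i)_{j\ne i}$ and $q=\sum_j n_j/\sigma_j$. For $p<q\sigma_i$ put
\[
b_i=\frac{\sigma_i}{p}\ln\Big(1-\frac{p}{q\sigma_i}\Big)<0 .
\]
The next result is Theorem 3.2 of BPK.

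\begin{theorem}\label{known}
Let $\mu_1\le\dots\le\mu_k$ and $p<q\sigma_i$. Every estimator $\delta=X_i+\psi(Y)$ is improved by its truncation to $(-\infty,M_i+b_i]$ if $i<k$, and to $[M_1+b_k,\,M_k+b_k]$ if $i=k$.
\end{theorem}

\begin{proof}
Assume $R(\delta)<\infty$. Let $U=\min_j(X_j-\mu_j)$ and take
\[
\tau=\mu_i+U+b_i=\min_j\,(X_j+\mu_i-\mu_j)+b_i .
\]
The shifts $\mu_i-\mu_j$ are at most $0$ for $j\ge i$, and all of them are at least $0$ if $i=k$. So $\tau$ lies in the stated interval.

Adding $u\ge0$ to every coordinate leaves $Y$ unchanged, maps $\{U>0\}$ onto $\{U>u\}$, and multiplies the density of $(X_1,\dots,X_k)$ by $e^{-qu}$. Hence, for every Borel set $C$,
\begin{equation}\label{shift}
P(Y\in C,\ U>u)=e^{-qu}P(Y\in C).
\end{equation}
So $U$ is exponential with rate $q$ and independent of $Y$. By the choice of $b_i$, the variable $e^{p(U+b_i)/\sigma_i}$ has mean $1$. As $h=\delta-\delta^\circ$ is a function of $Y$, \eqref{key} holds and Lemma~\ref{lem} applies.
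\end{proof}

As in Remark~\ref{best}, using only the $i$th sample shows that the best location equivariant estimator under \eqref{loss} is $X_i+\alpha_i$, with $\alpha_i=(\sigma_i/p)\ln(1-p/n_i)$ and $p<n_i$. Since $n_i<q\sigma_i$, we have $\alpha_i<b_i$.

\begin{corollary}
Let $\mu_1\le\dots\le\mu_k$ and $p<n_i$.
\begin{itemize}
\item[(i)] The truncation in Theorem~\ref{known} strictly lowers the risk of $X_i+\alpha$ for every constant $\alpha$, except when $i=k$ and $\alpha=b_k$. In particular, the best location equivariant estimator is inadmissible.
\item[(ii)] $M_i+b_i$ has strictly smaller risk than $M_i$.
\end{itemize}
\end{corollary}

\begin{proof}
The risks are finite because $p<n_i$ and $\mu_i\le M_i\le X_i$. For $i<k$, truncation changes $X_i+\alpha$ when $X_i-X_k$ is large. For $i=k$ and $\alpha\ne b_k$, it does so when $X_k=M_1$. These events have positive probability. Finally, the truncation of $M_i$ is $M_i+b_i\ne M_i$.
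\end{proof}

\subsection{Improvement when the scales are unknown, equal or not}

Here one can take $\tau=\mu_i$, for which \eqref{key} is trivial. The argument reduces to the well-known fact that moving an estimate towards the true value lowers the loss.

\begin{theorem}\label{unknown}
Let $\mu_1\le\dots\le\mu_k$. Whatever the scales, every estimator $\delta$ of $\mu_i$ is improved by $\min\{\delta,M_i\}$.
\end{theorem}

\begin{proof}
For $j\ge i$ we have $X_j\ge\mu_j\ge\mu_i$, so $M_i\ge\mu_i$. The loss is strictly increasing on $[\mu_i,\infty)$. Hence $\ell(M_i)<\ell(\delta)$ whenever $\delta>M_i$.
\end{proof}

This contains Theorems 3.6 and 3.9 of BPK, which apply the same truncation to particular classes of estimators.

\begin{corollary}
Let $\mu_1\le\dots\le\mu_k$ and $p<n_i$. Let $\delta$ be the BAEE, namely $X_i+c_i\sum_jT_j$ in the model with a common scale and $X_i+c_{0i}T_i$ in the model with unrestricted scales. Then $\min\{\delta,M_i\}$ has strictly smaller risk than $\delta$ if $i<k$, and equals $\delta$ if $i=k$.
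\end{corollary}

\begin{proof}
If $i<k$, then $P(\delta>X_k)>0$, because $X_i$ is unbounded above and independent of $(X_k,T)$. If $i=k$, then $\delta<X_k=M_k$.
\end{proof}

\section{Application to censored samples and records}

Theorems~\ref{main}, \ref{known} and \ref{unknown} and their corollaries use only independence and \eqref{model}. Their proofs are valid for arbitrary positive rates $n_j$ and shapes $a_j$, with $N=\sum a_j$. They therefore cover the following schemes, for which \eqref{model} is a standard consequence of the independence of exponential spacings.

\subsection{Type-II and progressive Type-II censoring}

Suppose that $m_j\ge2$ failure times $Z_{j1}<\dots<Z_{jm_j}$ are observed among $n_j$ units, and that $r_{jl}$ survivors are withdrawn at random at the $l$th failure. Put
\[
X_j=Z_{j1},\qquad T_j=\sum_{l=1}^{m_j}(r_{jl}+1)(Z_{jl}-Z_{j1}).
\]
These are independent and satisfy \eqref{model} with rate $n_j$ and shape $a_j=m_j-1$ (Balakrishnan and Aggarwala, 2000). Ordinary Type-II censoring is the case in which all withdrawals occur at the last observed failure.

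\subsection{Upper records}

Suppose that the first $m_j\ge2$ upper records of population $j$ are observed. Let $X_j$ be the first record and $T_j$ the last minus the first. By lack of memory, the increments between records are independent exponential variables with mean $\sigma_j$, independent of $X_j$. So \eqref{model} holds with rate $1$ and shape $a_j=m_j-1$.

\section{Conclusions}

The four inadmissibility theorems have a common explanation. In each model there is an explicit variable $\tau$ that satisfies \eqref{key}, and the order restriction places it, term by term, in an observable interval. Convexity then shows that truncation to this interval lowers the risk. The identity \eqref{key} comes from a rescaling when the scales are ordered. When the locations are ordered, it comes from a translation if the scales are known, and is trivial otherwise. For ordered scales the rescaling also fixes the exponent as $1/(n-k+1)$, and the lower truncation for the first population fails with the exponent $1/(n+1)$.

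\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bajpai, S., Patra, L.~K. and Kayal, S. (2025). Estimating location parameters of several exponential distributions with ordered restriction under Linex loss function. arXiv:2510.16527.
\item Balakrishnan, N. and Aggarwala, R. (2000). \emph{Progressive Censoring: Theory, Methods, and Applications}. Birkh\"auser, Boston.
\item Basu, D. (1955). On statistics independent of a complete sufficient statistic. \emph{Sankhy\=a} 15, 377--380.
\item Brewster, J.~F. and Zidek, J.~V. (1974). Improving on equivariant estimators. \emph{Ann. Statist.} 2, 21--38.
\item Garg, N. and Misra, N. (2021). Estimation of order restricted location/scale parameters of a general bivariate distribution under general loss function: some unified results. arXiv:2111.00730.
\item Kayal, S. and Patra, L.~K. (2023). Estimating the scale parameters of several exponential distributions under order restriction. arXiv:2302.03428.
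\item Patra, L.~K., Petropoulos, C., Bajpai, S. and Garg, N. (2024). Estimating location parameters of two exponential distributions with ordered scale parameters. arXiv:2411.05487.
\item Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16, 155--160.
\item Varian, H.~R. (1975). A Bayesian approach to real estate assessment. In \emph{Studies in Bayesian Econometrics and Statistics in Honor of Leonard J. Savage}, 195--208. North-Holland, Amsterdam.
\item Vijayasree, G., Misra, N. and Singh, H. (1995). Componentwise estimation of ordered parameters of $k\,(\ge2)$ exponential populations. \emph{Ann. Inst. Statist. Math.} 47, 287--307.
\item Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. \emph{J. Amer. Statist. Assoc.} 81, 446--451.
\end{list}

\end{document}
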